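# Translations Determine the Prokhorov Stability of Optimal Tenders for Strongly Convex Complete Recourse

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider convex two-stage programs with complete linear recourse and random right-hand side. Suppose that the solution set is nonempty and bounded and that the expected recourse is strongly convex near the optimal tender. Römisch and Schultz showed that the tender then obeys a Hölder estimate with exponent $1/2$ in the Wasserstein metric $\mathbf W_1$. Under the same hypotheses we prove that its modulus of continuity in the Prokhorov metric agrees, up to a change of scale and a linear term, with its modulus under rigid translations of the distribution. An exponent $\theta\in[1/2,1]$ for translations implies the exponent $p\theta/(p+2\theta-1)$ in $\mathbf W_p$, which is best possible. A Lipschitz estimate in the Prokhorov metric follows if the first stage has $C^{1,1}$ data and a Slater point. For an arbitrary convex first stage it holds at almost every small translate of the distribution. Atoms are allowed throughout. Without strong convexity, we obtain a Lipschitz estimate for the solution set for almost every translation and linear cost term for which the problem is solvable.

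*Key words.* Stochastic programs with recourse, quantitative stability, Prokhorov metric, Wasserstein metrics, translations.

## 1. Introduction

We ask which perturbations of the probability measure $\mu$ have the largest effect on the solutions of

$$P(\mu)\qquad \min\{g(x)+Q_\mu(Ax):x\in C\},\tag{1.1}$$

where

$$Q_\mu(\chi)=\int_{\mathbb R^s}h(z-\chi)\,\mu(dz),\qquad h(\xi)=\min\{q^Ty:Wy=\xi,\ y\ge0\}.\tag{1.2}$$

Here $g:\mathbb R^m\to\mathbb R$ is convex, $C\subset\mathbb R^m$ is nonempty, closed and convex, and $A$ is an $s\times m$ matrix. The vector $Ax$ is called the tender. The following assumptions are always in force.

(A1) The columns of $W$ span $\mathbb R^s$ positively.

(A2) The set $D:=\{u:W^Tu\le q\}$ is nonempty.

(A3) $\mu$ belongs to $M_1$, the set of Borel probability measures on $\mathbb R^s$ with finite first moment.

Let $\varphi(\mu)$ be the optimal value and $\psi(\mu)$ the solution set of $P(\mu)$. Römisch and Schultz [15] worked with the hypothesis

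(SC) $\psi(\mu)$ is nonempty and bounded, and for some $\kappa>0$ the function $Q_\mu-\kappa\|\cdot\|^2$ is convex on an open convex set $U\supset A\psi(\mu)$.

Their Theorem 2.2 says that $A\psi(\mu)$ is then a single point $\chi_*$ and that

$$\Delta(\nu):=\sup_{x\in\psi(\nu)}\|Ax-\chi_*\|=O\big(\mathbf W_1(\mu,\nu)^{1/2}\big).\tag{1.3}$$

Their Theorem 2.4 gives the same bound for the Hausdorff distance of the solution sets if $g$ is linear and $C$ is polyhedral. Strong convexity holds, for instance, if $W^Tu<q$ is solvable and $\mu$ has a density that is locally bounded away from zero [18]. It survives mixing with any measure in $M_1$ [15, Remark 3.6], so (SC) permits atoms and a nonsmooth $Q_\mu$.

Later work follows two lines. The first combines a uniform bound on $Q_\nu-Q_\mu$ with a growth condition. It covers much more general models, but quadratic growth again leads to a square root [13], [3]. Estimates without this loss concern optimal values [2], [12] or approximate solutions [17].

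The second line is due to Shapiro [19] and to Römisch and Schultz [16]; see also [6]. It bounds the change of solutions by the local Lipschitz modulus of $Q_\nu-Q_\mu$, and hence by distances of Kolmogorov–Smirnov type. If the relevant distribution functions of $\mu$ are Lipschitzian, this already implies a linear bound in the Prokhorov metric. Under (SC) alone, these distances need not tend to zero when $\nu$ tends weakly to $\mu$.

We show that under (SC) the question is finite-dimensional. Let $\mu_b$ be the image of $\mu$ under $z\mapsto z+b$, let $\pi$ be the Prokhorov metric, and put

$$\omega(t):=\sup_{\|b\|\le t}\Delta(\mu_b).$$

Our main result, Theorem 2.6, implies that for small $\rho$

$$\omega(\rho)\le\sup\{\Delta(\nu):\nu\in M_1,\ \pi(\mu,\nu)\le\rho\}\le\omega(K\rho)+L\rho,\tag{1.4}$$

where $K$ and $L$ depend only on $W$, $q$ and $\kappa$. It also allows us to replace $\mathbf W_1^{1/2}$ in (1.3) by a smaller metric that induces weak convergence, and it yields sharp exponents for all metrics $\mathbf W_p$.

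In §3 we estimate $\omega$. One consequence is that, with no additional hypothesis, the bound $\mathbf W_1^{1/2}$ in [15, Theorem 2.4] improves to the smaller quantity $\pi$. The last theorem dispenses with (SC) for almost all data. As in [15], all estimates compare a variable measure with a fixed one.

Two ideas are borrowed. Lemma 2.4 is the sign-compatible decomposition used in proximity theorems of integer programming [4], [9]. Proposition 2.5, which rests on it, is a continuous relative of the scenario-independent proximity bounds in [5]. The view of a Prokhorov perturbation as small errors plus rare large errors comes from robust statistics [8].

## 2. Stability analysis

A coupling of $\mu$ and $\nu$ is a pair $(Z,Z')$ of random vectors with these laws. Its *tail* is $\tau(t):=\mathbb P(\|Z-Z'\|>t)$. For $1\le p\le\infty$, $\mathbf W_p(\mu,\nu)$ is the infimum over all couplings of the $L_p$-norm of $\|Z-Z'\|$. By Strassen's theorem [7, §11.6], $\pi(\mu,\nu)$ is the least $\rho\ge 0$ for which some coupling satisfies $\tau(\rho)\le\rho$. In particular, $\pi(\mu,\mu_b)\le\|b\|$.

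For $\theta\in[1/2,1]$, call $\rho\in(0,1]$ *admissible* if some coupling satisfies

$$t\,\tau(t)\le\rho^2\qquad\text{for all }t\in[\rho^{1/\theta},\rho].\tag{2.1}$$

Let $\pi_\theta(\mu,\nu)$ be the infimum of the admissible numbers. Then $\pi_\theta\le1$ and $\pi_1=\pi$. Put

$$\gamma(p,\theta):=\frac{p\theta}{p+2\theta-1}\quad(1\le p<\infty),\qquad\gamma(\infty,\theta):=\theta.$$

**PROPOSITION 2.1.** *Each $\pi_\theta$ is a metric, and*

$$\pi\le\pi_\theta\le\pi^\theta,\qquad\pi_\theta\le\mathbf W_p^{\gamma(p,\theta)}\quad(1\le p\le\infty).$$

PROOF. Taking $t=\rho$ in (2.1) gives $\pi\le\pi_\theta$. If $0<\varepsilon\le1$ and $\tau(\varepsilon)\le\varepsilon$, then $\rho=\varepsilon^\theta$ is admissible, since $t\tau(t)\le\rho\varepsilon\le\rho^2$ on $[\varepsilon,\rho]$.

Suppose that the $L_p$-norm of $\|Z-Z'\|$ is at most $w\in(0,1]$, and let $\rho=w^{\gamma(p,\theta)}$ and $t\ge\rho^{1/\theta}$. For $p=\infty$ we have $\tau(t)=0$. For $p<\infty$, Markov's inequality gives

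$$t\tau(t)\le w^pt^{1-p}\le w^p\rho^{(1-p)/\theta}=\rho^2.$$

It remains to prove the triangle inequality. Let $\rho_1,\rho_2$ be admissible for $(\mu,\sigma)$ and $(\sigma,\nu)$, with tails $\tau_1,\tau_2$. We may assume $\rho:=\rho_1+\rho_2\le1$. Glue the two couplings along $\sigma$ and put $\lambda_i=\rho_i/\rho$. If $t\in[\rho^{1/\theta},\rho]$, then $\lambda_it\in[\rho_i^{1/\theta},\rho_i]$, and therefore

$$t\tau(t)\le t\tau_1(\lambda_1t)+t\tau_2(\lambda_2t)\le\rho_1^2/\lambda_1+\rho_2^2/\lambda_2=\rho^2.\qquad\square$$

Thus every $\pi_\theta$ metrizes weak convergence. We need the following standard persistence property (cf. [14], [15]). Write $G(x,\nu):=g(x)+Q_\nu(Ax)$.

**PROPOSITION 2.2.** *Let $\psi(\mu)$ be nonempty and bounded, let $\delta>0$, and put $V:=\{x\in C:\operatorname{dist}(x,\psi(\mu))\le\delta\}$. Then $\emptyset\ne\psi(\nu)\subset V$ for all $\nu\in M_1$ with $\pi(\mu,\nu)$ sufficiently small.*

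PROOF. Fix $x_*\in\psi(\mu)$. The functions $z\mapsto h(z-Ax)-h(z-Ax_*)$, $x\in V$, are uniformly bounded and uniformly Lipschitzian. Hence $G(x,\nu)-G(x_*,\nu)$ tends to $G(x,\mu)-G(x_*,\mu)$ uniformly on $V$ as $\pi(\mu,\nu)\to0$. For $\nu$ near $\mu$ it is therefore positive on the compact set $\{x\in C:\operatorname{dist}(x,\psi(\mu))=\delta\}$. By convexity it is positive on $C\setminus V$. Since $V$ is compact, the assertion follows. $\square$

By (A1), (A2) and linear programming duality, $D$ is a polytope and $h(\xi)=\max_{u\in D}u^T\xi$. Let $\mathcal A$ be the finite set of nonzero differences of vertices of $D$, and put

$$S:=\sum_{a\in\mathcal A}\|a\|.$$

Each $Q_\nu$ is finite and convex, its subgradients lie in $-D$, and $Q_{\nu_b}(\chi)=Q_\nu(\chi-b)$. By subdifferential calculus, $x\in\psi(\nu)$ if and only if there is $v\in\partial Q_\nu(Ax)$ such that $x$ minimizes $g(\cdot)+v^TA(\cdot)$ over $C$. We call such a $v$ a *multiplier* for $x$. Directional derivatives are denoted by $Q_\nu'(\chi;d)$.

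**LEMMA 2.3.** *For every coupling of $\mu,\nu\in M_1$ and all $\chi,d,e\in\mathbb R^s$,*

$$Q_\mu'(\chi;d)+Q_\nu'(\chi+e;-d)\le\sum_{a\in\mathcal A,\ a^Td>0}a^Td\ \ \mathbb P\Big(\|Z-Z'\|\ge\frac{a^Te}{\|a\|}\Big).$$

PROOF. By dominated convergence, the left-hand side is the expectation of

$$h'(Z-\chi;-d)+h'(Z'-\chi-e;d).$$

For each realization this equals $a^Td$ with $a=u'-u$, where $u$ and $u'$ are vertices of $D$ attaining $h(Z-\chi)$ and $h(Z'-\chi-e)$, respectively. Their optimality gives

$$a^T(Z'-\chi-e)\ge0\ge a^T(Z-\chi).$$

Hence $a^Te\le\|a\|\,\|Z-Z'\|$. Taking expectations proves the claim. $\square$

**LEMMA 2.4.** *For each finite set $\mathcal B\subset\mathbb R^n$ there is $K_{\mathcal B}\ge1$ with the following property. Given $\varepsilon>0$, every $y\in\mathbb R^n$ can be written as $y=d+e$ with $\|e\|\le K_{\mathcal B}\varepsilon$ so that, for all $a\in\mathcal B$,*

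(i) *$a^Ty\le0$ implies $a^Td\le0$ and $a^Te\le0$;*

(ii) *$a^Td>0$ implies $a^Te>\varepsilon$.*

PROOF. For each $\mathcal I\subset\mathcal B$ consider the polyhedral cone

$$\{w:a^Tw\le0\ (a\in\mathcal I),\ \ a^Tw\ge0\ (a\in\mathcal B\setminus\mathcal I)\}.$$

Choose finitely many generators $r_k$ of it, scaled so that every nonzero number $|a^Tr_k|$, $a\in\mathcal B$, exceeds $1$. Let $K_{\mathcal B}\ge1$ bound $\sum_k\|r_k\|$ for all these cones.

Given $y$, take $\mathcal I=\{a\in\mathcal B:a^Ty\le0\}$, write $y=\sum_k\lambda_kr_k$ with $\lambda_k\ge0$, and put

$$e:=\sum_k\min\{\lambda_k,\varepsilon\}\,r_k,\qquad d:=y-e.$$

Both vectors lie in the cone, which gives (i). If $a^Td>0$, then $a\notin\mathcal I$, so all $a^Tr_k$ are nonnegative. Moreover, some $k$ has $\lambda_k>\varepsilon$ and $a^Tr_k>1$. This gives (ii). $\square$

The next result says that, for any one subgradient, individual displacements of the scenarios can be replaced by a common displacement. It does not use (SC).

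**PROPOSITION 2.5.** *There is $K\ge1$, depending only on $W$ and $q$, with the following property. Let $\sigma,\nu\in M_1$ have a coupling with $\tau(\varepsilon)=0$, where $\varepsilon\ge0$. Then for each $\chi\in\mathbb R^s$ and $v\in\partial Q_\nu(\chi)$ there is $b$ with $\|b\|\le K\varepsilon$ and $v\in\partial Q_{\sigma_b}(\chi)$.*

PROOF. The case $\varepsilon=0$ is trivial, so let $\varepsilon>0$. Take $K=K_{\mathcal B}$ for $\mathcal B=\{a/\|a\|:a\in\mathcal A\}$, and put $F(y):=Q_\sigma(\chi+y)-v^Ty$. Split an arbitrary $y=d+e$ by Lemma 2.4. By (ii), all probabilities in Lemma 2.3 for the pair $(\nu,\sigma)$ vanish. Thus $Q_\nu'(\chi;d)+Q_\sigma'(\chi+e;-d)\le0$, and convexity yields

$$F(y)-F(e)\ge-Q_\sigma'(\chi+e;-d)-v^Td\ge Q_\nu'(\chi;d)-v^Td\ge0.$$

A minimizer $\bar y$ of $F$ over the ball $\|y\|\le K\varepsilon$ is therefore a global minimizer. So $v\in\partial Q_\sigma(\chi+\bar y)$, and we take $b=-\bar y$. $\square$

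Under (SC) we have, for $\chi,\chi+d\in U$ and $v\in\partial Q_\mu(\chi)$,

$$Q_\mu(\chi+d)\ge Q_\mu(\chi)+v^Td+\kappa\|d\|^2,\qquad Q_\mu'(\chi+d;d)\ge v^Td+2\kappa\|d\|^2.\tag{2.2}$$

The same holds for $Q_{\mu_b}$ on $U+b$. We can now state the main result.

**THEOREM 2.6.** *Suppose (A1)–(A3) and (SC). Let $K$ be as in Proposition 2.5 and $L:=\max\{2,S/\kappa\}$. There is $\rho_0>0$ such that the following holds whenever $0<\rho\le\rho_0$ and $0\le\varepsilon\le\rho$. If $\nu\in M_1$ and some coupling of $\mu$ and $\nu$ satisfies*

$$t\,\tau(t)\le\rho^2\qquad\text{for all }t\in[\varepsilon,\rho],\tag{2.3}$$

*then $\psi(\nu)\ne\emptyset$ and*

$$\Delta(\nu)\le\omega(K\varepsilon)+L\rho.$$

*In particular, (1.4) holds for $0<\rho\le\rho_0$.*

PROOF. Choose $\delta>0$ so that $U$ contains the closed ball of radius $2\delta$ about $\chi_*$. By Proposition 2.2 there is $\rho_0\in(0,\delta/K]$ such that $\psi(\nu')\ne\emptyset$ and $\Delta(\nu')\le\delta$ whenever $\nu'\in M_1$ and $\pi(\mu,\nu')\le K\rho_0$. This applies to every $\mu_b$ with $\|b\|\le K\varepsilon$. It also applies to $\nu$, because (2.3) gives $\tau(\rho)\le\rho$.

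We first separate small displacements from large ones. Let $\sigma\in M_1$ be the law of

$$Z'':=\begin{cases}Z&\text{if }\|Z-Z'\|\le\varepsilon,\\ Z'&\text{otherwise.}\end{cases}\tag{2.4}$$

Then $\|Z'-Z''\|\le\varepsilon$ and $\mathbb P(\|Z-Z''\|>t)=\tau(\max\{t,\varepsilon\})$. Use (2.3) for $t\le\rho$ and $\tau(t)\le\rho$ for $t\ge\rho$, and pass to left limits. This gives

$$t\,\mathbb P(\|Z-Z''\|\ge t)\le\rho\max\{\rho,t\}\qquad\text{for all }t>0.\tag{2.5}$$

Let $x\in\psi(\nu)$ have multiplier $v$, and put $\chi=Ax$. Proposition 2.5 provides $b$ with $\|b\|\le K\varepsilon$ and $v\in\partial Q_{\sigma_b}(\chi)$. Choose $x_b\in\psi(\mu_b)$ with multiplier $v_b$, and put

$$\chi_b:=Ax_b,\qquad d:=\tfrac12(\chi-\chi_b).$$

Adding the inequalities

$$g(x)+v^T\chi\le g(x_b)+v^T\chi_b,\qquad g(x_b)+v_b^T\chi_b\le g(x)+v_b^T\chi$$

gives $v^Td\le v_b^Td$. Both $\chi$ and $\chi_b$ lie in $U+b$, so (2.2) yields

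$$\begin{aligned}2\kappa\|d\|^2&\le Q_{\mu_b}'(\chi_b+d;d)-v_b^Td\\&\le Q_{\mu_b}'(\chi_b+d;d)-v^Td\\&\le Q_{\mu_b}'(\chi_b+d;d)+Q_{\sigma_b}'(\chi_b+2d;-d).\end{aligned}\tag{2.6}$$

Apply Lemma 2.3 to the coupling $(Z+b,Z''+b)$ at the point $\chi_b+d$, with $e=d$. Writing $t_a:=a^Td/\|a\|\le\|d\|$ and using (2.5), we obtain

$$2\kappa\|d\|^2\le\sum_{a\in\mathcal A,\ t_a>0}\|a\|\,t_a\,\mathbb P(\|Z-Z''\|\ge t_a)\le S\rho\max\{\rho,\|d\|\}.$$

Hence $\|d\|\le\rho$ or $\|d\|\le S\rho/(2\kappa)$. In either case $\|\chi-\chi_b\|\le L\rho$. Since $\|\chi_b-\chi_*\|\le\omega(K\varepsilon)$, the estimate follows.

The upper bound in (1.4) is the case $\varepsilon=\rho$. The lower bound follows from $\pi(\mu,\mu_b)\le\|b\|$. $\square$

For $\theta\in[1/2,1]$ we introduce the condition

$(\mathrm T_\theta)$ $\quad\omega(t)=O(t^\theta)$ as $t\downarrow0$.

Below, estimates for $\Delta(\nu)$ refer to all $\nu\in M_1$ in some Prokhorov neighbourhood of $\mu$.

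**COROLLARY 2.7.** *Suppose (A1)–(A3) and (SC). Then*

$$\Delta(\nu)\le L\,\pi_{1/2}(\mu,\nu)\le L\,\mathbf W_1(\mu,\nu)^{1/2}.\tag{2.7}$$

*For each $\theta\in[1/2,1]$ the following are equivalent:*

(a) *condition $(\mathrm T_\theta)$;*

(b) $\Delta(\nu)=O(\pi_\theta(\mu,\nu))$;

(c) $\Delta(\nu)=O(\pi(\mu,\nu)^\theta)$.

*They always hold for $\theta=1/2$. For any $\theta\in[1/2,1]$ they imply*

$$\Delta(\nu)=O\big(\mathbf W_p(\mu,\nu)^{\gamma(p,\theta)}\big)\qquad(1\le p\le\infty).\tag{2.8}$$

PROOF. The inequality $t\tau(t)\le\rho^2$ is automatic for $t\le\rho^2$. So (2.1) with $\theta=1/2$ gives (2.3) with $\varepsilon=0$. Since $\omega(0)=0$, we obtain (2.7).

Under (a), apply Theorem 2.6 to a small admissible $\rho$ and $\varepsilon=\rho^{1/\theta}$. This gives $\Delta(\nu)=O(\rho)$, hence (b). By Proposition 2.1, (b) implies (c) and (2.8). Taking $\nu=\mu_b$ in (c) gives (a). $\square$

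The following example shows that neither the exponents in (2.8) nor the range of $t$ in (2.1) can be improved.

**EXAMPLE 2.8.** Let $m=s=2$, $A=I$, $C=\mathbb R^2$ and $h(\xi)=|\xi_1|+|\xi_2|$, which is simple recourse. Let $\mu$ have independent components. The first is uniform on $[-1,1]$. The second equals $0$ with probability $1/2$ and is uniform on $[-1,1]$ otherwise. The convex function $R(x):=Q_\mu(x)-Q_\mu(0)-x_2/2$ satisfies

$$R(x)=\tfrac12x_1^2+\tfrac14x_2^2+\max\{0,-x_2\}\qquad\text{on }[-1,1]^2.$$

Take $g(x)=k(x)-x_2/2$, where $k\ge0$ is convex and $k(0)=0$. Then $\psi(\mu)=\{0\}$, and (SC) holds with $\kappa=1/4$. If $x\in\psi(\mu_b)$, comparison with the point $b$ gives $R(x-b)\le k(b)$. Consequently,

$$\Delta(\mu_b)\le\|b\|+2k(b)^{1/2}\qquad\text{if }k(b)<\tfrac14.\tag{2.9}$$

Let $\nu_{\beta,t}$ arise from $\mu$ by moving mass $\beta\le1/2$ of the second component from $0$ to $t>0$. This adds $\beta(|x_2-t|-|x_2|)$ to the objective, and $\mathbf W_p(\mu,\nu_{\beta,t})\le\beta^{1/p}t$. At a point $(r,t)\in(0,1)^2$ the perturbed objective has the subdifferential

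$$\partial k(r,t)+\{r\}\times[t/2-2\beta,\ t/2].$$

Therefore

$$(-r,\beta)\in\partial k(r,t)\ \text{ and }\ t\le2\beta\le1\quad\Longrightarrow\quad\Delta(\nu_{\beta,t})\ge r.\tag{2.10}$$

(a) *The exponents.* For $0<t\le t_0:=\exp(-2)$ put

$$r(t)=t^\theta,\quad\beta(t)=\frac{2\theta}{2\theta-1}\,t^{2\theta-1}\qquad\text{if }\theta>\tfrac12,$$

$$r(t)=\frac{t^{1/2}}{|\log t|},\quad\beta(t)=\frac1{|\log t|}+\frac1{|\log t|^2}\qquad\text{if }\theta=\tfrac12,$$

and let $r(0)=\beta(0)=0$. In both cases $r$ is increasing, $r(t)/t$ is nonincreasing, and $\beta'(t)=2r(t)r'(t)/t$. Define

$$k(x):=\max_{0\le\lambda\le t_0}\big\{\beta(\lambda)x_2-r(\lambda)x_1-\tfrac12r(\lambda)^2\big\}.$$

This function is convex and nonnegative, and $k(0)=0$. At $x=(r(t),t)$ the expression in braces has the $\lambda$-derivative

$$r'(\lambda)\big[2t\,r(\lambda)/\lambda-r(t)-r(\lambda)\big].$$

The bracket decreases in $\lambda$ and vanishes at $\lambda=t$, so the maximum is attained there. By (2.10), $\Delta(\nu_{\beta(t),t})\ge r(t)$ for small $t$.

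Let $\theta>1/2$. Splitting the last term in braces into two halves shows that $k(x)\le x_1^2+O(|x_2|^{2\theta})$. Thus $(\mathrm T_\theta)$ holds by (2.9). The tender moves by at least $t^\theta$, while $\mathbf W_p=O(t^{\theta/\gamma(p,\theta)})$.

For $\theta=1/2$, the tender moves by at least $t^{1/2}/|\log t|$, while $\mathbf W_p\le t$.

So for each $\theta$ there is one problem satisfying (SC) and $(\mathrm T_\theta)$ in which the exponent in (2.8) cannot be raised for any $p$.

(b) *The range in (2.1).* Fix $\rho\in(0,1)$ and any $t\in[\rho^{1/\theta},\rho]$. Put $\beta=\rho^2/(2t)$, so that $t\le2\beta\le t^{2\theta-1}\le1$, and let

$$k(x):=\frac{\beta}{2\theta}\Big(\frac2t\Big)^{2\theta-1}\max\{0,\ x_2-tx_1/\rho\}^{2\theta}.$$

Then $k(x)\le2\|x\|^{2\theta}$, so by (2.9) condition $(\mathrm T_\theta)$ holds with constants independent of $\rho$ and $t$. Since $\nabla k(\rho/2,t)=(-\rho/2,\beta)$, we get $\Delta(\nu_{\beta,t})\ge\rho/2$. Any tail that violates (2.1) at this $t$ dominates the tail of the perturbation just constructed. Hence, among bounds that depend only on the tail and hold uniformly over these problems, Corollary 2.7(b) is optimal up to a constant factor.

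**REMARK 2.9.** Theorem 2.6 can be combined with the distance used in [16], [19]. Let $\nu$ be as in the theorem, and let $\tilde\nu\in M_1$ be such that $Q_{\tilde\nu}-Q_\nu$ has Lipschitz modulus at most $\rho$ on $U$. After decreasing $\rho_0$, the conclusion holds for $\tilde\nu$, with $S+1$ in place of $S$.

Indeed, the proof of Proposition 2.2 applies to $\tilde\nu$ once $A(V)\subset U$. A multiplier for $x\in\psi(\tilde\nu)$ lies within distance $\rho$ of some $v\in\partial Q_\nu(Ax)$. Using this $v$ adds at most $\rho\|d\|$ to the right-hand side of (2.6). The case $\nu=\mu$, $\varepsilon=0$ is the known Lipschitz estimate for tenders.

## 3. Translations and Lipschitz properties

We now give sufficient conditions for $(\mathrm T_\theta)$. The first is expressed through the optimal value

$$\Phi(b):=\varphi(\mu_b)=\inf\{g(x)+Q_\mu(Ax-b):x\in C\}.$$

This function is convex. It is finite under (SC), because $Q_\mu$ is Lipschitzian.

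**PROPOSITION 3.1.** *Suppose (A1)–(A3) and (SC), and let $1/2<\theta\le1$.*

(i) *If $\Phi(b)\le\Phi(0)+w^Tb+O(\|b\|^{2\theta})$ as $b\to0$ for some vector $w$, then $(\mathrm T_\theta)$ holds. This is the case if $Q_\mu$ has a Hölder continuous gradient with exponent $2\theta-1$ near $\chi_*$.*

(ii) *For Lebesgue almost every $b$ near $0$, the measure $\mu_b$ satisfies (SC) and $(\mathrm T_1)$. Thus the optimal tender obeys a Lipschitz estimate at $\mu_b$ in the Prokhorov metric.*

PROOF. Let $x_*\in\psi(\mu)$ have multiplier $v_*$, and let $x\in\psi(\mu_b)$. For small $b$ we have $Ax-b\in U$ by Proposition 2.2. Add $g(x)\ge g(x_*)-v_*^T(Ax-\chi_*)$ to the first inequality of (2.2), taken at $\chi_*$ with $d=Ax-b-\chi_*$. This gives

$$\kappa\|Ax-b-\chi_*\|^2\le\Phi(b)-\Phi(0)+v_*^Tb.\tag{3.1}$$

Since the left-hand side is nonnegative and $2\theta>1$, the hypothesis of (i) forces $w=-v_*$. Then (3.1) yields $\|Ax-\chi_*\|\le\|b\|+O(\|b\|^\theta)$. The last claim in (i) follows from $\Phi(b)\le g(x_*)+Q_\mu(\chi_*-b)$.

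By Proposition 2.2, $\mu_b$ satisfies (SC) on $U+b$ for small $b$. By Alexandrov's theorem, a finite convex function has a second-order Taylor expansion at almost every point (see [1]). At such points of $\Phi$, part (i) applies to $\mu_b$ with $\theta=1$. $\square$

The next condition concerns the first stage alone.

**THEOREM 3.2.** *Suppose (A1)–(A3) and (SC), and let $1/2<\theta\le1$. Assume that*

$$g=\max_{i\in I}g_i,\qquad C=\{x\in X:f_j(x)\le0\ (j\in J)\},$$

*where $I$ and $J$ are finite, $J$ may be empty, and $X$ is a convex polyhedron. Let $g_i,f_j:\mathbb R^m\to\mathbb R$ be convex, with gradients that are locally Hölder continuous with exponent $2\theta-1$. Assume that some $\bar x\in X$ satisfies $f_j(\bar x)<0$ for all $j\in J$. Then $(\mathrm T_\theta)$ holds.*

*In particular, if the gradients are locally Lipschitzian, then*

$$\Delta(\nu)=O(\pi(\mu,\nu)),\qquad\Delta(\nu)=O\big(\mathbf W_p(\mu,\nu)^{p/(p+1)}\big)\quad(1\le p<\infty).$$

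PROOF. Fix $x_*\in\psi(\mu)$ with multiplier $v_*$, and let $I_*=\{i:g_i(x_*)=g(x_*)\}$. We linearize the first stage by putting

$$H(w):=\max_{i\in I_*}\nabla g_i(x_*)^Tw,$$

$$Y:=\{w:x_*+w\in X,\ f_j(x_*)+\nabla f_j(x_*)^Tw\le0\ (j\in J)\}.$$

By convexity, $C-x_*\subset Y$ and $g(x_*+w)\ge g(x_*)+H(w)$ for all $w$. For small $w\in Y$ we have

$$g(x_*+w)\le g(x_*)+H(w)+O(\|w\|^{2\theta}),\qquad f_j(x_*+w)\le O(\|w\|^{2\theta}).$$

A convex combination of $x_*+w$ and $\bar x$, with weight $O(\|w\|^{2\theta})$ on $\bar x$, therefore belongs to $C$. Since $g$ is locally Lipschitzian and $D$ is bounded, there is a constant $M$ such that

$$\inf_{x\in C}\{g(x)+v^TAx\}\le g(x_*)+v^T\chi_*+H(w)+v^TAw+M\|w\|^{2\theta}\tag{3.2}$$

for all sufficiently small $w\in Y$ and all $v\in-D$.

Let $\mathcal B\subset\mathbb R^m$ consist of

- the vectors $A^Ta/\|a\|$ with $a\in\mathcal A$,
- the differences $\nabla g_i(x_*)-\nabla g_l(x_*)$ with $i,l\in I_*$,
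- the rows of a linear inequality system describing $Y$, and their negatives.

Let $t>0$ be small, let $\|b\|\le t$, and let $x\in\psi(\mu_b)$ have multiplier $v$. Split $y:=x-x_*=d+e$ by Lemma 2.4 with $\varepsilon=t$.

By property (i) of that lemma, the values of each row at $d$ and at $e$ lie between its values at $0$ and at $y$. Since $0,y\in Y$, it follows that $d,e\in Y$. The same property shows that an index attaining $H(y)$ also attains $H(d)$ and $H(e)$. Hence $H(y)=H(d)+H(e)$.

Apply (3.2) with $v_*$ and $w=\lambda d$. The infimum is attained at $x_*$. Dividing by $\lambda$ and letting $\lambda\downarrow0$ gives

$$H(d)+v_*^TAd\ge0.$$

Next apply (3.2) with $v$ and $w=e$. The infimum is attained at $x$, and $g(x)\ge g(x_*)+H(d)+H(e)$. This gives

$$H(d)+v^TAd\le M\|e\|^{2\theta}.$$

Subtracting, we obtain

$$(v-v_*)^TAd\le M\|e\|^{2\theta}.\tag{3.3}$$

Now use Lemma 2.3 for the coupling $(Z,Z+b)$, with $\chi_*+Ad$, $Ad$, $Ae$ in place of $\chi$, $d$, $e$. By Lemma 2.4(ii) its right-hand side vanishes. Thus

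$$Q_\mu'(\chi_*+Ad;Ad)\le-Q_{\mu_b}'(Ax;-Ad)\le v^TAd.$$

For small $t$, the point $\chi_*+Ad=Ax-Ae$ lies in $U$ by Proposition 2.2. Therefore (2.2) and (3.3) give

$$2\kappa\|Ad\|^2\le(v-v_*)^TAd\le M(K_{\mathcal B}t)^{2\theta}.$$

We conclude that $\|Ax-\chi_*\|\le\|Ad\|+\|A\|K_{\mathcal B}t=O(t^\theta)$, with constants independent of $b$ and $x$. The remaining assertions follow from Corollary 2.7. $\square$

For polyhedral constraints and linear or quadratic costs, the estimate extends to solution sets. We write $d_H$ for the Hausdorff distance.

**THEOREM 3.3.** *Suppose (A1)–(A3) and (SC). Let $g$ be linear or convex quadratic and let $C$ be polyhedral. Then there are $L^*,\delta^*>0$ such that*

$$d_H(\psi(\mu),\psi(\nu))\le L^*\pi(\mu,\nu)$$

*for all $\nu\in M_1$ with $\pi(\mu,\nu)<\delta^*$.*

PROOF. For such $g$ and $C$, the mapping

$$\Sigma(\chi):=\operatorname{argmin}\{g(x):x\in C,\ Ax=\chi\}$$

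is Lipschitzian with respect to $d_H$ on the set where its values are nonempty [10]; it is used in the same way in [16], [6]. Let $L_\Sigma$ be its modulus. We have $\psi(\mu)=\Sigma(\chi_*)$, and $\psi(\nu)$ is the union of the sets $\Sigma(\chi)$ with $\chi\in A\psi(\nu)$. Hence $d_H(\psi(\mu),\psi(\nu))\le L_\Sigma\Delta(\nu)$ for $\nu$ near $\mu$, and Theorem 3.2 applies with $\theta=1$. $\square$

**EXAMPLE 3.4.** We return to the setting of Example 2.8.

(a) Let $k=0$, so that the first stage is linear, and let $\nu=\nu_{1/2,t}$ with $0<t<1$. Then $\psi(\nu)=\{(0,t)\}$ and $\pi(\mu,\nu)\le t$, so Theorem 3.3 gives the correct order. In contrast, $Q_\nu-Q_\mu$ has supremum norm $t/2$ and Lipschitz modulus $1$ near the origin. The first line of earlier work described in §1 therefore gives only $O(t^{1/2})$, and the bound from the second does not tend to zero.

(b) The finiteness of $I$ in Theorem 3.2 is essential. Let $k(x)=\|x\|-x_1$, a maximum of infinitely many linear functions. For small $r>0$ define $t>0$ by $\|(r,t)\|=r/(1-r)$. Then $t^2\sim2r^3$, and $\nabla k(r,t)=(-r,\beta)$ with $\beta\sim(2r)^{1/2}$. By (2.10), $\Delta(\nu_{\beta,t})\ge r$, while $\pi(\mu,\nu_{\beta,t})\le t$. By Corollary 2.7, $(\mathrm T_\theta)$ fails for every $\theta>2/3$.

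For a general convex set $C$, solution sets may violate even the square-root estimate [15, Example 2.5]. Our last result shows that failures of the Lipschitz estimate are exceptional, whether or not (SC) holds. Let $\psi_c(\nu)$ be the solution set of $P(\nu)$ with $g(x)$ replaced by $g(x)-c^Tx$.

We use Mignot's theorem [11], [1]: if $\Gamma$ is a maximal monotone mapping on $\mathbb R^n$, then at almost every point $\zeta_0$ of its domain $\Gamma(\zeta_0)$ is a single point $y_0$, and there is a matrix $B$ such that

$$\|y-y_0-B(\zeta-\zeta_0)\|=o(\|\zeta-\zeta_0\|)\qquad\text{uniformly for }y\in\Gamma(\zeta)\text{ as }\zeta\to\zeta_0.$$

**THEOREM 3.5.** *Suppose only (A1)–(A3). There is a Lebesgue null set $N\subset\mathbb R^m\times\mathbb R^s$ with the following property. If $(c,b)\notin N$ and $\psi_c(\mu_b)\ne\emptyset$, then $\psi_c(\mu_b)$ is a single point, and there are $L^*,\delta^*>0$, depending on $(c,b)$, such that $\psi_c(\nu)\ne\emptyset$ and*

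$$d_H(\psi_c(\mu_b),\psi_c(\nu))\le L^*\pi(\mu_b,\nu)$$

*for all $\nu\in M_1$ with $\pi(\mu_b,\nu)<\delta^*$.*

PROOF. Let $\Gamma_0(c,b)$ be the set of pairs $(x,-v)$ such that $v\in\partial Q_\mu(Ax-b)$ and $x$ minimizes $g(\cdot)-c^T(\cdot)+v^TA(\cdot)$ over $C$. The first components of these pairs form $\psi_c(\mu_b)$. If $(x_i,-v_i)\in\Gamma_0(c_i,b_i)$ for $i=1,2$, then

$$\big(c_1-c_2-A^T(v_1-v_2)\big)^T(x_1-x_2)\ge0,$$

$$(v_1-v_2)^T\big(A(x_1-x_2)-(b_1-b_2)\big)\ge0.$$

Adding these inequalities shows that $\Gamma_0$ is monotone. Let $\Gamma$ be a maximal monotone extension, and let $N$ be its exceptional set in Mignot's theorem.

Take $(c,b)\notin N$ with $\psi_c(\mu_b)\ne\emptyset$. Then $\psi_c(\mu_b)=\{x_0\}$, and by Proposition 2.2 we have $\psi_c(\nu)\ne\emptyset$ when $\rho:=\pi(\mu_b,\nu)$ is small. Choose a coupling $(Z,Z')$ of $\mu_b$ and $\nu$ with $\tau(\rho)\le\rho$. Define $Z''$ by (2.4) with $\varepsilon=\rho$, and let $\sigma$ be its law.

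Let $x\in\psi_c(\nu)$ have multiplier $v$. By Proposition 2.5, $v\in\partial Q_{\sigma_{b'}}(Ax)$ for some $b'$ with $\|b'\|\le K\rho$. Since $\mathbb P(Z\ne Z'')\le\rho$ and $\operatorname{diam}D\le S$, the directional derivatives of $Q_{\sigma_{b'}}$ and $Q_{\mu_{b+b'}}$ in any unit direction differ by at most $S\rho$. These derivatives are the support functions of the subdifferentials. Hence $v=v'+w$ with $v'\in\partial Q_{\mu_{b+b'}}(Ax)$ and $\|w\|\le S\rho$. This means that

$$(x,-v')\in\Gamma_0(c-A^Tw,\ b+b').$$

The argument on the right lies within distance $(\|A\|S+K)\rho$ of $(c,b)$. The expansion of $\Gamma$ at $(c,b)$ now gives $\|x-x_0\|\le L^*\rho$ for small $\rho$, with $L^*$ independent of $\nu$ and $x$. $\square$
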